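\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title[Optimal rearrangements]{Optimal rearrangements for log-convex probability measures on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which function has the least energy $\int|u'|^pd\mu$, $1\le p<\infty$, among those with a given law. Here $\mu$ is a symmetric log-convex probability measure with heavy tails, subject to mild regularity and doubling conditions, and the law has a density that is locally bounded above and below on the whole line. Minimizers exist, and each of them either is monotone near both ends of the line or oscillates between $-\infty$ and $+\infty$. They are monotone for symmetric log-concave laws. However, among laws with light enough tails, oscillation is generic in the sense of Baire. For the generalized Cauchy distributions, the minimizers with the law of $x$ are $\pm x$, whereas for $0<|\varepsilon|<1$ every minimizer with the law of $x+\varepsilon|x|$ has on the order of $\log R$ zeros in $[-R,R]$. For these distributions and superlinear powers of finite energy, monotonicity survives small relative perturbations of the derivative.
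\end{abstract}

\maketitle

\section{Introduction}

Rearrangement is the usual bridge between isoperimetric inequalities and functional inequalities. If $\mu$ is the Gaussian measure on the line and $u_0$ is the non-decreasing function with the same law as $u$ under $\mu$, then Ehrhard's form of the P\'olya--Szeg\H{o} inequality \cite{Eh} reads
\begin{equation}\label{PS}
\int|u_0'|^p\,d\mu\le\int|u'|^p\,d\mu,\qquad 1\le p<\infty .
\end{equation}
The same holds for every symmetric log-concave measure. The reason is that half-lines solve the isoperimetric problem \cite{Bo} and are nested, so all the level sets of a function can be made extremal at once.

Now let $\mu$ be symmetric and log-convex, in the sense that its density is log-convex on each half-line. The model examples are the generalized Cauchy distributions
\begin{equation}\label{cauchy}
dm_\alpha(x)=\frac{\alpha\,dx}{2(1+|x|)^{1+\alpha}},\qquad\alpha>0 .
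\end{equation}
The isoperimetric problem is then solved by complements of symmetric intervals below measure $1/2$, and by symmetric intervals above it. This is due to Bobkov and Houdr\'e \cite{BH}. Feo, Posteraro and Roberto \cite{FPR} gave a geometric proof and a quantitative version, which is anomalous because of the change of shape. They also observed \cite[Section 5]{FPR} that no rearrangement can follow both shapes, so that the one they use is suited only to functions supported on at most half of the mass.

The variational problem behind \eqref{PS} still makes sense: \emph{which function has the least energy among those with a given law?} We call such a function an optimal rearrangement. One might expect it to be monotone, or even, or a simple combination of the two. Our aim is to show that, for laws supported on the whole line, it often oscillates infinitely many times.

We work with a class of heavy-tailed measures, defined in Section \ref{sec2}, which contains \eqref{cauchy} and sub-exponential laws. The function $u_0$ is a locally bi-Lipschitz increasing bijection of $\R$ with finite energy. In Section \ref{sec3} we prove that an optimal rearrangement is an expanding zigzag on each half-line. Either it agrees with $u_0(x)$ or $u_0(-x)$ for large $|x|$, or it takes every real value infinitely often. In Section \ref{sec4} we show that $u_0$ is optimal when its law is symmetric and log-concave. We then prove that, under explicit growth conditions on $u_0$, the second alternative is generic. Thus, under $m_\alpha$, the best way to realize the Gaussian law is monotone, but there are arbitrarily small smooth perturbations of that law for which every best realization oscillates.

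Section \ref{sec5} gives finer results for $\mu=m_\alpha$. The following picture emerges for the family
\[
u_0'(x)=(1+\varepsilon\operatorname{sign}x)(1+|x|)^\lambda,\qquad u_0(0)=0,\qquad|\varepsilon|<1 .
\]
\begin{itemize}
\item If $-1\le\lambda<0$, then $u_0$ is optimal exactly when $\varepsilon=0$. After a generic perturbation of $u_0$, all optimal rearrangements oscillate.
\item If $\lambda=0$, that is $u_0(x)=x+\varepsilon|x|$, then $u_0$ is optimal when $\varepsilon=0$. For every $\varepsilon\ne0$, all optimal rearrangements oscillate, with on the order of $\log R$ zeros in $[-R,R]$.
\item If $0<\lambda<\alpha/p$, then $u_0$ is optimal for all small $|\varepsilon|$.
\end{itemize}
The restriction $\lambda<\alpha/p$ only says that the energy of $u_0$ is finite. In the first case we do not determine the exceptional set, and we have no closed formula for the oscillating minimizers.

\medskip

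Let us mention the closest earlier work. Conditions on a weight under which a prescribed rearrangement decreases the energy are given by Talenti \cite{Ta}, Brock \cite{Br}, Landes \cite{La}, and Bankevich and Nazarov \cite{BN}. Cabr\'e, Lucia, Sanch\'on and Villegas \cite{CLSV} study the oddness and monotonicity of minimizers of weighted energies with a double-well potential, and the function $H$ below is akin to the Hamiltonian they use. Functional inequalities for heavy tails are developed in \cite{CGGR}. We know of no earlier description of the minimizers with a prescribed law for these measures.

Our variations are functional versions of the shifting of intervals used in \cite{FPR}. For $p=1$ the problem is also a relative of the linear search problem of Bellman and Beck \cite{Be}, where expanding zigzags and the growth of their turning points are familiar themes \cite{BZ,He}. There a single searcher is forced to turn. Here there are two, who could simply leave in opposite directions (see Remark \ref{search}).

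\section{Optimal rearrangements: definitions and first properties}\label{sec2}

In this section we fix the class of measures, prove existence, and rewrite the problem in terms of paths. We refer to \cite{AFP} for functions of bounded variation and for the area and coarea formulas.

Let $\mu$ have an even, positive, continuous density $f$, with $\log f$ convex on $(0,\infty)$. Let $F$ be its distribution function and $J=f\circ F^{-1}$. Then $J$ is symmetric about $1/2$, it is convex and increasing on $[0,1/2]$, and $J(0)=0$; see \cite[Section 2]{FPR}.

\begin{definition}[the set $\F_0$]
Such a measure belongs to $\F_0$ if $J\in C^1([0,\frac12])$, $J'(0)=0$, and $J(2t)\le CJ(t)$ for some $C$ and all $t\le\frac14$.
\end{definition}

Since $J'\circ F=f'/f$, the condition $J'(0)=0$ says that the tails are heavier than exponential. The class contains the measures $m_\alpha$ and those with density proportional to $\exp(-(1+|x|)^\beta)$, $0<\beta<1$. It excludes the two-sided exponential measure, for which \eqref{PS} holds.

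Fix $p\in[1,\infty)$. Write $\bar t=\min(t,1-t)$ and $W=J^p$, with the convention $W'(1/2)=0$. Convexity and the doubling condition give
\begin{equation}\label{W1}
\begin{gathered}
pW(t)\le\bar t\,|W'(t)|\quad(t\ne\tfrac12),\\
W(3t)\le CW(t),\quad W'(3t)\le CW'(t)\quad(t\le\tfrac18).
\end{gathered}
\end{equation}
Moreover $W$ is Lipschitz, and at every $t\in(0,1)$, including its maximum point $1/2$,
\begin{equation}\label{W2}
W(t+d)\le W(t)+d\,W'(t)+o(|d|).
\end{equation}

For $p>1$, the \emph{energy} of $u\in W^{1,p}_{\rm loc}(\R)$ is $\E_p(u)=\int|u'|^pd\mu$. For $u\in BV_{\rm loc}(\R)$ we set $\E_1(u)=\int f\,d|Du|$. Other functions have infinite energy. When $p=1$ we fill in the jumps of a graph by vertical segments, so a jump across a value counts as taking that value.

\begin{definition}[Optimal rearrangement]
Let $\U_p$ be the set of increasing bijections $u_0$ of $\R$ such that $u_0$ and $u_0^{-1}$ are locally Lipschitz and $\E_p(u_0)<\infty$. A \emph{rearrangement} of $u_0\in\U_p$ is a function with the same law as $u_0$ under $\mu$. It is \emph{optimal} if it minimizes $\E_p$ among all rearrangements. It \emph{oscillates} if its upper limit is $+\infty$ and its lower limit is $-\infty$ at one and the same end of the line.
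\end{definition}

We denote by $\nu$ the law of $u_0$ and by $\rho$ its density, so that $\rho\circ u_0=f/u_0'$. We write $\bar\rho(y)<\infty$ for the essential supremum of $\rho$ on $[y-1,y+1]$. If $u$ is optimal, so is its reflection $u(-\,\cdot)$.

\begin{proposition}\label{exist}
Let $\mu\in\F_0$ and $u_0\in\U_p$. Every minimizing sequence of rearrangements has a subsequence that converges almost everywhere to an optimal rearrangement.
\end{proposition}

\begin{proof}
The variations are bounded on compact intervals, because $f$ is positive. Since the law is fixed, each term is bounded by a fixed constant on a subset of positive measure of a fixed compact interval. Helly's theorem gives a subsequence that converges almost everywhere. Such convergence preserves the law, and the energy is lower semicontinuous.
\end{proof}

\begin{definition}[Path]
A \emph{path} is a pair $(h,r)$ of functions on an open interval $I$ such that $h$ is Lipschitz, $|h'|=1$ almost everywhere, $r\ge0$, and the image of $r(s)\,ds$ under $h$ is $\nu$. We put
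\[
t(s)=\int_{\inf I}^sr,\qquad k=r^{1-p}\quad(k=1\text{ if }p=1),
\]
and call $\int_IW(t)k\,ds$ the \emph{cost} of the path.
\end{definition}

By the area formula, the image of $\vartheta(s)\,ds$ under $h$ has density $\sum_{h(s)=y}\vartheta(s)$. In particular
\begin{equation}\label{rrho}
r\le\rho(h)\quad\text{almost everywhere.}
\end{equation}

\begin{lemma}\label{paths}
Every rearrangement of finite energy defines a path whose cost is that energy. Every path of finite cost defines a rearrangement whose energy is at most that cost.
\end{lemma}

\begin{proof}
Put $U=u\circ F^{-1}$. The energy is $\int_0^1W|U'|^p$, or $\int J\,d|DU|$ if $p=1$. Since $\nu$ has no atoms, $U$ is constant on no interval. We may therefore parametrize its graph by the variation of the ordinate. This gives a continuous curve $(t(s),h(s))$ with $|h'|=1$, and $h$ maps the measure $dt(s)$ to $\nu$. If $Z$ is Lebesgue null, so is $h(Z)$, and hence $dt(Z)=0$. Thus $dt=r\,ds$, and a change of variable identifies the energy with the cost.

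Conversely, compose $h$ with the generalized inverse of $t$. The resulting function $U$ has law $\nu$, and its variation is dominated by that of the inverse. This settles the case $p=1$. If $p>1$, finite cost forces $r>0$ almost everywhere on $\{0<t<1\}$. The inverse is then locally absolutely continuous, and $|U'(t)|=1/r$.
\end{proof}

Hence the path of an optimal rearrangement has the least cost among all paths. We normalize the path of a function by $t(0)=1/2$. The local extrema of $h$ are called \emph{turning points}. For $0<\tau\le1/2$, the set
\[
I_\tau=\{s\in I:\bar t(s)\ge\tau\}
\]
is a compact interval, and its complement has mass $2\tau$ for $r\,ds$.

\begin{remark}\label{search}
For $p=1$, think of two searchers who start at $h(0)$ and follow the two halves of the path. Each must collect half of the mass of $\nu$. A searcher who still has to collect the mass $\bar t$ pays $J(\bar t)$ per unit length. With one searcher and $J(t)=t$, this would be the expected length of a linear search. When $J'(0)=0$, a searcher who has nearly finished travels almost for free, and may find it worthwhile to go and help the other.
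\end{remark}

\section{The shape of optimal rearrangements}\label{sec3}

Throughout this section $\mu\in\F_0$, $u_0\in\U_p$, and $(h,r)$ is the path of an optimal rearrangement $u$. We compare it with paths obtained by moving a small mass.

\subsection{Shifting mass}

The price of such a move is measured by
\[
H(s)=-\int_0^sW'(t)\,k .
\]
This function is continuous and non-negative. It is non-decreasing as $s$ moves away from $0$, and strictly increasing where $t\ne1/2$. Let $H_-,H_+\in(0,\infty]$ be its limits at the left and right ends of $I$.

Let $\vartheta\ge-r$ be supported in a fixed compact interval, with $\int\vartheta=0$. Replacing $r$ by $r+\vartheta$ shifts $t$ by $d(s)=\int_{\inf I}^s\vartheta$. Integration by parts gives $\int d\,W'(t)k=\int\vartheta H$. By \eqref{W2} and dominated convergence,
\begin{equation}\label{shift}
\int\big(W(t+d)-W(t)\big)k\le\int\vartheta H+o(\|\vartheta\|_1)\qquad\text{as }\|\vartheta\|_1\to0 .
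\end{equation}

\begin{lemma}[Cutting a tip]\label{tip}
Let $s_0$ be a local maximum of $h$. Let $B\subset I$ be a compact interval with $s_0\notin B$ and $\min_Bh<h(s_0)\le\max_Bh$. Then
\[
\max_BH\ge H(s_0)+\frac{W(t(s_0))}{\bar\rho(h(s_0))^p}.
\]
The same holds at a local minimum if $\min_Bh\le h(s_0)<\max_Bh$.
\end{lemma}

\begin{proof}
Since $h$ is constant on no interval, there are arbitrarily small intervals $A$ around $s_0$ at whose endpoints $h$ takes the same value, with $A\cap B=\emptyset$ and $h(A)\subset h(B)$. The mass $m=\int_Ar$ is positive, because $h$ is monotone on any interval where $t$ is constant.

By the area formula there is $\vartheta_B\ge0$, supported in $B$, with the same image under $h$ as $r1_A$. Add $\vartheta=\vartheta_B-r1_A$ to $r$ and delete $A$. This gives a path of cost at most $\int_{I\setminus A}W(t+d)k$. Minimality and \eqref{shift} yield, as $A$ shrinks,
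\[
\int_AW(t+d)k\le m\big(\max_BH-H(s_0)\big)+o(m).
\]
By \eqref{rrho}, $k\ge r/\bar\rho(h(s_0))^p$ on $A$. Divide by $m$ and pass to the limit.
\end{proof}

The next lemma will be used in Section \ref{sec5}.

\begin{lemma}\label{first}
Let $p>1$. Let $\vartheta\ge-r$ be integrable and compactly supported, and suppose that the image of $\vartheta\,ds$ under $h$ is zero. Then
\[
(p-1)\int W(t)\,r^{-p}\vartheta\le\int\vartheta H .
\]
\end{lemma}

\begin{proof}
For $0<\varepsilon\le1/2$ the pair $(h,r+\varepsilon\vartheta)$ is a path. By minimality and \eqref{shift},
\[
0\le\int\vartheta H+o(1)+\int W(t+\varepsilon d)\,\frac{(r+\varepsilon\vartheta)^{1-p}-k}{\varepsilon}.
\]
The last integrand has compact support and is at most $Ck$. Fatou's lemma gives the result.
\end{proof}

\subsection{Balance between the two ends}

This is where the condition $J'(0)=0$ is used.

\begin{lemma}\label{balance}
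Suppose that there are $s_n\to\inf I$ and $s_n'\in[s_n,0]$ such that
\[
h(s_n')=h(s_n),\qquad|s_n'|\,\frac{J(t(s_n))}{t(s_n)}\longrightarrow0 .
\]
Then $H_+\le H_-$. The mirror statement holds at the right end.
\end{lemma}

\begin{proof}
We may assume that $H_-<\infty$. Fix $B=[\sigma_1,\sigma_2]\subset I$ with $t(\sigma_1)>1/2$ and $m=\int_Br>0$. Fix also $0<\eta<1/4$. Put $\tau=t(s_n)$, $L=\sigma_2-s_n'$ and
\[
\vartheta=\tau\Big(\frac rm\,1_B+\eta\min\Big(\frac rt,\frac1L\Big)1_{[s_n',\sigma_2]}\Big).
\]
Then $\int\vartheta\le2\tau$, and $\vartheta\le r/2$ for large $n$. Replace $r$ by $r-\vartheta$. At $s_n$, insert a loop that follows $h$ from $s_n'$ to $\sigma_2$ and back, with density $\vartheta/2$ in each direction. The result is a path. We estimate three contributions to the change of cost as $n\to\infty$. The constants $C$ do not depend on $n$ or $\eta$.

\emph{The loop.} Along it the new value of $t$ is at most $3\tau$. By \eqref{W1}, it costs at most
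\[
C\eta^{1-p}\,\tau\Big(\frac{J(\tau)}\tau\Big)^p\Big(L^p+\int_{s_n'}^{\sigma_2}t^{p-1}k\Big).
\]
We have $LJ(\tau)/\tau\to0$. For $\tau\le t<1/2$ we also have $(J(\tau)/\tau)^pt^{p-1}\le W(t)/t\le W'(t)$. Since $H_-<\infty$ and $J(\tau)/\tau\to0$, dominated convergence shows that the loop costs $o(\tau)$.

\emph{The shift.} On $[s_n,\sigma_2]$, the function $t$ increases by $d(s)=\int_s^{\sigma_2}\vartheta\le2\tau$. It is unchanged elsewhere. Where $t\le1/8$, \eqref{W1} gives $W(t+d)-W(t)\le C\tau W'(t)$, so dominated convergence applies in \eqref{W2}. Moreover $d(s)/\tau$ differs by at most $\eta$ from $m^{-1}\int_{B\cap(s,\infty)}r$. By Fubini's theorem,
\[
\int_{s_n}^{\sigma_2}\big(W(t+d)-W(t)\big)k\le\frac\tau m\int_B(H_--H)\,r+C\eta\tau+o(\tau).
\]

\emph{The loss of density.} Outside $B$ we have $\vartheta\le\eta\tau r/t$. Also $W(t+d)\le CW(t)$, and $\int_{s<\sigma_2}W(t)k/t<\infty$ by \eqref{W1}. On $B$ we have $\vartheta\le\tau(1/m+2\eta)r$. Hence
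\[
\int_{s_n}^{\sigma_2}W(t+d)\big((r-\vartheta)^{1-p}-k\big)\le(p-1)\frac\tau m\int_BW(t)k+C\eta\tau+o(\tau).
\]

The sum of the three contributions is non-negative. Letting $n\to\infty$ and then $\eta\to0$, we obtain
\[
\int_B(H-H_-)\,r\le(p-1)\int_BW(t)k .
\]
Now let $\sigma_2\to\sup I$. By Fubini's theorem and \eqref{W1},
\[
\int_{s>\sigma_1}\big(H-H(\sigma_1)\big)r=\int_{s>\sigma_1}(1-t)|W'(t)|k\ge p\int_{s>\sigma_1}W(t)k .
\]
The last integral is finite. The two inequalities therefore give $H(\sigma_1)\le H_-$, and it remains to let $\sigma_1\to\sup I$.
\end{proof}

\subsection{A dichotomy}

We can now describe $u$.

\begin{theorem}\label{shape}
Let $\mu\in\F_0$, $1\le p<\infty$ and $u_0\in\U_p$. Let $u$ be an optimal rearrangement, with path $(h,r)$.
\begin{enumerate}[i)]
\item Each compact subinterval of $I$ contains finitely many turning points. A local maximum $s_0\ne0$ satisfies $h(s_0)>h(s)$ for every other point $s$ of the closed segment joining $0$ to $s_0$. The reverse inequality holds for local minima.
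\item Either $u$ oscillates, or one of $u$ and $u(-\,\cdot)$ agrees with $u_0$ outside a bounded interval.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Point i).} Suppose that $h(s)\ge h(s_0)$ for such a point $s$. Let $B$ join $s$ to a point between $s$ and $s_0$ at which $h<h(s_0)$. Then $\max_BH\le H(s_0)$, contrary to Lemma \ref{tip}.

Let $s_1$ be another local maximum, on the same side of $0$ and farther from it. We have just seen that $h(s_1)>h(s_0)$. The same choice of $B$, with $s_1$ in place of $s$, gives
\begin{equation}\label{gap}
H(s_1)-H(s_0)\ge W(t(s_0))/\bar\rho(h(s_0))^p .
\end{equation}
Minima are treated in the same way. Local finiteness follows, since $H$ is locally bounded and the right-hand side is locally bounded below. Consequently $h$ is strictly monotone between turning points, and maxima and minima alternate.

\emph{Point ii).} Suppose that $u$ does not oscillate. The support of $\nu$ is $\R$. After a reflection, $h$ is therefore bounded above and unbounded below on $\{s<0\}$, and bounded below and unbounded above on $\{s>0\}$.

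Assume that there are infinitely many negative turning points. By Point i), $h(s_n)=h(0)$ along a sequence $s_n\to\inf I$. Lemma \ref{balance}, with $s_n'=0$, gives $H_+\le H_-$. On the other hand, choose $\sigma>0$ with $h(\sigma)>\sup_{s<0}h$. Lemma \ref{tip} applies with $B=[0,\sigma]$ to every negative local maximum. It gives $H_-\le H(\sigma)<H_+$, a contradiction.

The right end is treated in the same way. Thus $u$ is increasing near both ends and tends to $\pm\infty$ at $\pm\infty$. For large $|y|$, the set $\{u<y\}$ is then a left half-line with the same measure as $\{u_0<y\}$. Hence $u=u_0$ near both ends.
\end{proof}

\section{Monotonicity and oscillation}\label{sec4}

In this section we show that both alternatives of Theorem \ref{shape} occur.

\subsection{Symmetric laws}

Let $u_0$ be odd, with a unimodal law, and let $v\in BV_{\rm loc}$ be a rearrangement of $u_0$. The values of $v$ on $(-x,x)$ span an interval of $\nu$-measure at least $\mu((-x,x))$. Among intervals of given length, the centered one has the largest $\nu$-measure. Therefore
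\begin{equation}\label{osc}
V(x):=|Dv|((-x,x))\ge\operatorname*{osc}_{(-x,x)}v\ge2u_0(x),\qquad x>0 .
\end{equation}

\begin{proposition}\label{sym}
Let $\mu\in\F_0$. Let $u_0\in\U_p$ be odd and concave on $(0,\infty)$, with a unimodal law. Then its only optimal rearrangements are $\pm u_0$.
\end{proposition}

\begin{remark}
This applies to $u_0(x)=x$. It also applies whenever $\nu$ is symmetric and log-concave with support $\R$. Indeed $u_0'=(J/J_\nu)\circ F$, where $J_\nu$ is defined from $\nu$ as $J$ is from $\mu$. The function $J_\nu$ is concave, so $J/J_\nu$ is non-decreasing on $(0,1/2]$.
\end{remark}

\begin{proof}
The even function $G=f\,(u_0')^{p-1}$ decreases strictly to $0$ on $(0,\infty)$. For a rearrangement $v$ of finite energy, convexity and Fubini's theorem give
\begin{equation}\label{layer}
\E_p(v)-\E_p(u_0)\ge p\int G\,d\big(|Dv|-|Du_0|\big)=p\int_0^\infty(V-2u_0)\,d(-G).
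\end{equation}
This is non-negative by \eqref{osc}. If it vanishes, the variation of $v$ equals its oscillation on arbitrarily large intervals, so $v$ is monotone.
\end{proof}

\subsection{Generic oscillation}

For $u_0\in\U_p$ and a bounded continuous function $g$, put
\[
\K_\pm=\int_{\pm x>0}(u_0')^p\,\frac{|f'|}f\,dx,\qquad u_g(x)=u_0(0)+\int_0^xe^{g}u_0' .
\]
Let $X$ be a Fr\'echet space of functions that contains $C_c^\infty(\R)$ and embeds continuously in $C_b(\R)$. Examples are $C_b(\R)$ itself and the Schwartz space.

\begin{theorem}\label{generic}
Let $\mu\in\F_0$, $1\le p<\infty$ and $u_0\in\U_p$. Assume that $u_0(x)f'(x)/f(x)\to0$ as $|x|\to\infty$.
\begin{enumerate}[i)]
\item If $\K_+\ne\K_-$, then $u_0$ is not optimal. If exactly one of $\K_\pm$ is finite, then every optimal rearrangement oscillates.
\item If both $\K_\pm$ are finite, then the set of $g\in X$ for which every optimal rearrangement of $u_g$ oscillates is a dense $G_\delta$.
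\end{enumerate}
\end{theorem}

\begin{remark}
For $\mu=m_\alpha$ we have $|f'|/f=(1+\alpha)/(1+|x|)$. The assumptions of Point ii) then hold as soon as $u_0'(x)=O(|x|^{-\delta})$ for some $\delta>0$. This includes every log-concave law with support $\R$, since in that case $J_\nu(t)\ge c\bar t$ and $u_0'(x)=O(1/|x|)$.
\end{remark}

\begin{proof}
Suppose that an optimal rearrangement $u$ agrees with $u_0$ outside a bounded interval. There $|s|=|u_0(x)|+O(1)$ and $J(t)/\bar t\le|f'(x)|/f(x)$. Lemma \ref{balance} applies at both ends with $s_n'=s_n$, and gives
\begin{equation}\label{equal}
H_+=H_- .
\end{equation}
On an interval where $u=u_0$ we have $r=f/u_0'$ and $ds=u_0'\,dx$, so
\begin{equation}\label{dH}
|W'(t)|\,k\,ds=p\,(u_0')^p\,\frac{|f'|}f\,dx .
\end{equation}
Thus $H_\pm$ is finite exactly when $\K_\pm$ is, and $H_\pm=p\K_\pm$ if $u=u_0$. Together with Theorem \ref{shape}, this proves Point i).

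We turn to Point ii), whose assumptions are inherited by every $u_g$. Let $\mathcal R_N(g)$ be the set of rearrangements of $u_g$ that agree with $u_g$ outside $[-N,N]$. Let $S_N$ be the set of $g\in X$ for which $\mathcal R_N(g)$ contains an optimal rearrangement. By Theorem \ref{shape}, the set in the statement is the complement of $\bigcup_{N\ge1}S_N$. By Baire's theorem, it suffices to show that each $S_N$ is closed and has empty interior.

Let $g_n\in S_N$ tend to $g$, and let $v_n\in\mathcal R_N(g_n)$ be optimal. The maps $\Phi_n=u_g\circ u_{g_n}^{-1}$ and their inverses have Lipschitz constants tending to $1$. Hence the functions $\Phi_n\circ v_n\in\mathcal R_N(g)$ form a minimizing sequence for $u_g$. Proposition \ref{exist} shows that $g\in S_N$.

Now fix a non-zero $\varphi\ge0$ in $C_c^\infty((N,\infty))$. Suppose that $g$ and $\tilde g=g+\varepsilon\varphi$ both lie in $S_N$, with $\varepsilon>0$. Replacing $u_g$ by $u_{\tilde g}$ on $(N,\infty)$ defines a bijection $v\mapsto\tilde v$ from $\mathcal R_N(g)$ to $\mathcal R_N(\tilde g)$. This bijection changes the energy by a constant. Since both classes contain an optimal rearrangement, we may choose $v$ so that $v$ and $\tilde v$ are both optimal. They have the same finite $H_-$, whereas $H_+$ is strictly larger for $\tilde v$ by \eqref{dH}. This contradicts \eqref{equal}. So $S_N$ meets each line of direction $\varphi$ in at most one point, and its interior is empty.
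\end{proof}

\section{The generalized Cauchy distributions}\label{sec5}

In this section $\mu=m_\alpha$. Then $J(t)$ is a constant multiple of $\bar t^{\,\gamma}$, where $\gamma=1+1/\alpha$. The interval $I_\tau$ corresponds to $[-R,R]$ with $2\tau=(1+R)^{-\alpha}$. We write $A\asymp B$ when $A/B$ lies between two positive constants.

\subsection{Functions of linear growth}

For such functions, a difference between the two slopes at infinity is enough to force oscillation, and we can determine its rate.

\begin{theorem}\label{linear}
Let $\mu=m_\alpha$ and $1\le p<\infty$. Let $u_0$ be an increasing bi-Lipschitz map of $\R$. Assume that $u_0'\ge a$ near one end of the line and $u_0'\le b$ near the other, where $a>b$. Then every optimal rearrangement $u$ oscillates. More precisely, there are $c,C,R_0>0$, depending only on $\alpha$, $p$ and $u_0$, such that:
\begin{enumerate}[i)]
\item at every turning point with $|x|\ge R_0$ one has $c|x|\le|u|\le C|x|$, the maxima being positive and the minima negative;
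\item for $R\ge R_0$, the number $N(R)$ of zeros of $u$ in $[-R,R]$ satisfies
\[
c\log R\le N(R)\le C\log R .
\]
\end{enumerate}
\end{theorem}

In this subsection, constants depend only on $\alpha$, $p$ and $u_0$. We have $\rho(y)\asymp(1+|y|)^{-1-\alpha}$. Put
\[
\ell(\tau)=\tau^{-1/\alpha},\qquad e(\tau)=\int_{\{\bar t\le\tau\}}W(t)k\qquad(\tau>0).
\]
Note that $\tau^\gamma\ell(\tau)=\tau$. We need the following estimates, which are proved after the theorem.

\begin{lemma}\label{apriori}
Let $u_0$ be increasing and bi-Lipschitz, and let $(h,r)$ be the path of an optimal rearrangement. There is $\tau_0>0$ such that, for $\tau\le\tau_0$,
\begin{equation}\label{range}
e(\tau)\le C\tau,\qquad[-c\ell(\tau),c\ell(\tau)]\subset h(I_\tau)\subset[-C\ell(\tau),C\ell(\tau)] .
\end{equation}
Moreover, for any $s,s'\in I$, of either sign, with $\bar t(s)\le\bar t(s')$,
\begin{equation}\label{Hlog}
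c\log\frac{\bar t(s')}{\bar t(s)}-C\le H(s)-H(s')\le C\log\frac{\bar t(s')}{\bar t(s)}+C .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{linear}]
Replacing $u_0(x)$ by $-u_0(-x)$ and $u$ by $-u$ if necessary, we assume that $u_0'\ge a$ near $+\infty$.

\emph{Step 1: the size of the turning values.} Let $s_0$ be a local maximum with $\tau=\bar t(s_0)$ small. By \eqref{Hlog}, $H\le H(s_0)$ on $B=I_{\Lambda\tau}$ for a large constant $\Lambda$. By Theorem \ref{shape}, $h(s_0)>h(0)\ge\min_Bh$. Lemma \ref{tip} therefore forces $h(s_0)>\max_Bh\ge c\ell(\tau)$. Minima are similar. Together with \eqref{range}, this proves Point i).

It follows that $W(t)/\bar\rho(h)^p\ge c$ at every turning point. By \eqref{gap} and \eqref{Hlog}, $I_\tau$ contains at most $C(1+\log(1/\tau))$ turning points.

\emph{Step 2: a region without turning points.} Let $\tau$ be smaller than a suitable constant, and let $\tau'<\tau$. Suppose that $I_{\tau'}\setminus I_\tau$ contains no turning point. We shall prove that $\tau/\tau'\le C$, so we may assume that this ratio is large.

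By \eqref{range} we can choose $y_1\asymp\ell(\tau)$ and $y_2\asymp\ell(\tau')$ such that
\[
h(I_\tau)\subset(-y_1,y_1),\qquad[-y_2,y_2]\subset h(I_{\tau'}),
\]
and such that $(y_2,\infty)$ and $(-\infty,-y_2)$ both have $\nu$-measure at least $4\tau'$. Put $Y=[y_1,y_2]$.

On each of the two components of $I_{\tau'}\setminus I_\tau$, the function $h$ is monotone and starts in $(-y_1,y_1)$. So one component covers $Y$ and misses $-Y$, and the other does the opposite. Let $A_+$ and $A_-$ be the subintervals mapped onto $Y$ and $-Y$.

Let $T(y)$ be $\nu((y,\infty))$ for $y\in Y$, and $\nu((-\infty,y))$ for $y\in-Y$. The complement of $I_{\tau'}$ has mass $2\tau'$, so
\begin{equation}\label{tT}
|\bar t-T(h)|\le2\tau'\le\tfrac12T(h)\qquad\text{on }A_\pm .
\end{equation}
In particular $\bar t\asymp\tau$ at one endpoint of $A_\pm$, and $\bar t\asymp\tau'$ at the other. Let $D_\pm=\int_{A_\pm}|W'(t)|k$ be the increments of $H$ along these intervals. By \eqref{Hlog},
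\begin{equation}\label{Dpm}
|D_+-D_-|\le C .
\end{equation}

\emph{Step 3: computing the increments.} Put $D_\pm^0=\int_{A_\pm}|W'(t)|\,\rho(h)^{1-p}$. Use \eqref{tT} and take $T$ as the variable of integration. Since $J(T)/\rho=u_0'$, we get
\[
D_\pm^0=\gamma p\int(u_0')^p\,\big(1+O(\tau'/T)\big)\,\frac{dT}T ,
\]
where $u_0'$ is evaluated at the point of the corresponding half-line whose tail has $\mu$-measure $T$. The limits of integration are comparable to $\tau'$ and $\tau$. Therefore
\begin{equation}\label{D0}
D_+^0\ge\gamma p\,a^p\log(\tau/\tau')-C,\qquad D_-^0\le\gamma p\,b^p\log(\tau/\tau')+C .
\end{equation}
By \eqref{rrho}, $D_+\ge D_+^0$. We claim that $D_-\le D_-^0+C$. For $p=1$ the two quantities are equal, so let $p>1$.

Let $O_n$ be the set of $s\in I_{1/n}\setminus I_{\tau'}$ with $h(s)\in-Y$. Let $\vartheta_n\ge0$ be supported in $A_-$ and have the same image under $h$ as $r1_{O_n}$. Then $\int\vartheta_n\le2\tau'$, and $\vartheta_n$ increases to $\rho(h)-r$ on $A_-$. By \eqref{Hlog}, $H(s)-H(\sigma)\le C$ for $s\in A_-$ and $\sigma\in O_n$. Apply Lemma \ref{first} to $\vartheta_n-r1_{O_n}$ and let $n\to\infty$. This gives
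\[
(p-1)\int_{A_-}W(t)\,r^{-p}\big(\rho(h)-r\big)\le(p-1)e(\tau')+C\tau'\le C\tau' .
\]
By convexity, $0\le k-\rho(h)^{1-p}\le(p-1)r^{-p}(\rho(h)-r)$. Since $|W'(t)|\le CW(t)/\tau'$ on $A_-$, the claim follows. Now \eqref{Dpm} and \eqref{D0} give $(a^p-b^p)\log(\tau/\tau')\le C$, as announced.

\emph{Step 4: counting zeros.} By Steps 2 and 3, $I_\tau$ contains at least $c\log(1/\tau)-C$ turning points. Between two consecutive turning points there is at most one zero. By Point i), there is exactly one when both lie far enough out on the same side. With the upper bound of Step 1, this proves Point ii). Finally, $u$ oscillates by Theorem \ref{shape}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
Put $q=1+(1+\alpha)(p-1)=\alpha(\gamma p-1)$. Fix $\tau\le1/8$ and let
\[
K=K(\tau)=\max\Big(1,\ \sup_{\tau'\ge\tau}\frac{e(\tau')}{\tau'}\Big)<\infty .
\]

\emph{Step 1: the range in terms of $K$.} For $\tau\le\tau'\le1/4$, a dyadic decomposition gives $\int_{I_{\tau'}}k\le CK\ell(\tau')^q$. By \eqref{rrho}, $k\ge c(1+|h|)^{q-1}$. Moreover $|h|\le C$ at some point of $I_{1/4}$, because this interval has mass $1/2$. Integrating from that point, we get
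\begin{equation}\label{hK}
1+\max_{I_{\tau'}}|h|\le CK^{1/q}\ell(\tau'),\qquad\tau\le\tau'\le1/2 .
\end{equation}

\emph{Step 2: rebuilding the two ends.} Choose $L\asymp\ell(\tau)$ with $\nu(\{|y|>L\})\le\tau/8$. On each side of $0$, the set $\{\tau<\bar t<2\tau\}$ has mass $\tau$. It thus contains points $s_-<0<s_+$ with $|h(s_\pm)|\le L$. Put
\[
\theta(y)=\eta\min\big(1,\tau^\gamma/\rho(y)\big),\qquad\delta(s)=\int_0^s\theta(h)\,r .
\]
Then $|\delta|\le\int\theta\,d\nu\le C\eta\tau$. We take $0<\eta\le\eta_0$, where the constant $\eta_0\le1/2$ ensures that $|\delta|\le\tau/4$. Let also $|M|\le\tau/4$.

We keep $h$ on $[s_-,s_+]$, with the density $(1-\theta(h))r$. We shall attach two new ends in such a way that $t$ becomes $t+M-\delta$ on this interval. This prescribes their masses $m_-,m_+\in[3\tau/4,5\tau/2]$. The part of $\nu$ that remains to be used has mass $m_-+m_+$, and its density $\hat\rho$ satisfies $\theta\rho\le\hat\rho\le\rho$.

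Give the left end all of $\hat\rho$ on $(-\infty,-L)$ and a fraction $\kappa$ of $\hat\rho$ on $[-L,L]$, where $\kappa$ is chosen so that the total is $m_-$. Give the rest to the right end. By the choice of $L$, we have $1/8\le\kappa\le7/8$. The left end rises from $-\infty$ to $L$ and then descends to $h(s_-)$. The right end descends from $h(s_+)$ to $-L$ and then rises to $+\infty$. When an end visits a level twice, its density is shared equally between the two visits.

Within $[-L,L]$, the new ends have length at most $8L$, density at least $c\eta\tau^\gamma$, and weight $W$ at most $C\tau^{\gamma p}$. At a level $|y|>L$, the density is at least $c\eta|y|^{-1-\alpha}$. The new value of $\bar t$ there is at most $C|y|^{-\alpha}$, so the weight is at most $C|y|^{-(1+\alpha)p}$. Altogether, the new ends cost at most $C\eta^{1-p}\tau$.

\emph{Step 3: the comparison.} For $|d|\le\bar t/2$ we have
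\[
W(t+d)\le W(t)+d\,W'(t)+CW(t)\,d^2/\bar t^{\,2},
\]
because $W$ is the minimum of two power functions. Apply this with $d=M-\delta$. The old ends cost at least $e(\tau)$, so minimality gives
\[
e(\tau)\le M\big(H(s_-)-H(s_+)\big)+C\int_{I_\tau}\Big(\theta(h)+\frac{|\delta|}{\bar t}+\frac{M^2}{\bar t^{\,2}}\Big)W(t)k+C\eta^{1-p}\tau .
\]
On $I_\tau$, \eqref{hK} and the bound $\theta\rho\le\eta\tau^\gamma$ give
\[
\theta(h)\le C\eta K^{(1+\alpha)/q}(\tau/\bar t)^\gamma,\qquad|\delta|\le C\eta\,\tau^\gamma K^{1/q}\ell(\bar t).
\]
Hence $\theta(h)+|\delta|/\bar t\le C\eta\min\big(1,(K^{\alpha/q}\tau/\bar t)^\gamma\big)$. Since $\gamma>1$, we can sum over dyadic ranges of $\bar t$, and we find
\begin{equation}\label{key}
e(\tau)\le M\big(H(s_-)-H(s_+)\big)+CK\frac{M^2}\tau+C\tau\big(\eta K^{1+\alpha/q}+\eta^{1-p}\big).
\end{equation}

\emph{Step 4: conclusion.} First take $M=0$ and $\eta=\eta_0K^{-(1+\alpha)/q}$. We obtain $e(\tau)/\tau\le CK(\tau)^{1-1/q}$ for all $\tau\le1/8$. The function $K$ is non-increasing, and $e\le\E_p(u_0)$. It follows that $K(\tau)\le CK(\tau)^{1-1/q}$, and so $K\le C$. This proves the first bound in \eqref{range}, and \eqref{hK} gives the last inclusion. The other inclusion holds because the complement of the interval $h(I_\tau)$ has $\nu$-measure at most $2\tau$.

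Next take $M=\pm\tau/4$ and $\eta=\eta_0$ in \eqref{key}. This gives $|H(s_-)-H(s_+)|\le C$. In addition,
\[
\int_{\{\tau\le\bar t\le2\tau\}}|W'(t)|k\le Ce(2\tau)/\tau\le C .
\]
Let $\hat H(\tau)=\int_{I_\tau}|W'(t)|k$, which is the sum of the values of $H$ at the endpoints of $I_\tau$. The last two bounds, together with $\hat H(1/8)\le C$, show that $|2H(s)-\hat H(\bar t(s))|\le C$ for every $s$. They also give the upper bound in \eqref{Hlog}.

For the lower bound, let $\Lambda$ be a large constant and $\tau\le\tau_0$. By \eqref{range}, $h$ covers $(C\ell(\tau),2C\ell(\tau))$ on $I_{\tau/\Lambda}\setminus I_\tau$. At those levels $k\ge c\ell(\tau)^{q-1}$, so
\[
\hat H(\tau/\Lambda)-\hat H(\tau)\ge c\,\tau^{\gamma p-1}\ell(\tau)^q=c .
\]
Iterating this inequality completes the proof.
\end{proof}

\subsection{Functions of superlinear growth}

Finally we show that, among powers, the instability stops at linear growth.

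\begin{theorem}\label{super}
Let $\mu=m_\alpha$, $1\le p<\infty$ and $0<\lambda<\alpha/p$. There is $\varepsilon>0$ with the following property. If $u_0$ is locally Lipschitz and
\[
e^{-\varepsilon}\le\frac{u_0'(x)}{(1+|x|)^\lambda}\le e^\varepsilon\qquad\text{almost everywhere},
\]
then $u_0$ and $u_0(-\,\cdot)$ are its only optimal rearrangements.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to $p=1$.} Let $G=u_0'\circ u_0^{-1}$, and let $\psi$ be a primitive of $G^{p-1}$. For every rearrangement $u$ we have $\int G(u)^pd\mu=\E_p(u_0)$. Young's inequality $p|u'|G(u)^{p-1}\le|u'|^p+(p-1)G(u)^p$ therefore gives
\[
\E_p(u)-\E_p(u_0)\ge p\big(\E_1(\psi\circ u)-\E_1(\psi\circ u_0)\big).
\]
Since $(\psi\circ u_0)'=(u_0')^p$, it suffices to treat $p=1$, with $p\lambda$ in place of $\lambda$.

So let $p=1$. We may assume that $u_0(0)=0$ and $\varepsilon\le1$. From now on constants depend only on $\alpha$ and $\lambda$. Put
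\[
u_*(x)=\int_0^x(1+|z|)^\lambda dz,\qquad Q=u_0\circ F^{-1},\qquad w=(u_*\circ F^{-1})' .
\]
Then $w$ is a multiple of $\bar t^{\,-\beta}$, where $\beta=\gamma+\lambda/\alpha\in(\gamma,\gamma+1)$. Moreover $e^{-\varepsilon}w\le Q'\le e^\varepsilon w$, and
\[
1+|Q(t)|\asymp\bar t^{\,1-\beta},\qquad\rho(y)\asymp(1+|y|)^{-\beta/(\beta-1)} .
\]
Suppose that an optimal rearrangement $u$ has a turning point. By Theorem \ref{shape} we can choose one, $s_0$, for which $\tau=\bar t(s_0)$ is largest.

\emph{Step 2: the turn is large.} Let $\xi>0$ be the smaller of the Lebesgue measures of $\{h'=1\}\cap I_{\tau/8}$ and $\{h'=-1\}\cap I_{\tau/8}$. We claim that
\begin{equation}\label{xi}
\xi\ge c\,\tau^{1-\beta}.
\end{equation}
We may assume that $\xi\le c_0\tau^{1-\beta}$ for a small constant $c_0$. After a reflection,
\[
h(s')-h(s)\ge s'-s-2\xi\qquad\text{for }s<s'\text{ in }I_{\tau/8}.
\]
Considering the masses of the two parts into which $s_0$ divides $I_{\tau/8}$, we deduce that
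\[
Q\big(t(s_0)-\tau/8\big)-2\xi\le h(s_0)\le Q\big(t(s_0)+\tau/8\big)+2\xi .
\]
Consequently $\bar\rho(y)\le C\tau^\beta$ whenever $|y-h(s_0)|\le3\xi$. By \eqref{rrho}, $t$ varies by at most $C\xi\tau^\beta\le\tau/2$ within distance $3\xi$ of $s_0$. So $[s_0-3\xi,s_0+3\xi]\subset I_{\tau/8}$, and
\[
h(s_0-3\xi)<h(s_0)<h(s_0+3\xi).
\]
Lemma \ref{tip} thus applies with some $B\subset(s_0,s_0+3\xi]$ if $s_0$ is a maximum, and with some $B\subset[s_0-3\xi,s_0)$ if it is a minimum. It gives $c\tau^{\gamma-\beta}\le C\xi\tau^{\gamma-1}$, which is \eqref{xi}.

\emph{Step 3: comparison with the symmetric problem.} Let $P(E)=\E_1(1_E)$ be the $\mu$-perimeter, and put $\Delta(t)=P(\{u<Q(t)\})-J(t)$. The function $v=u_*\circ u_0^{-1}\circ u$ is a rearrangement of $u_*$. By the coarea formula,
\[
\E_1(u)-\E_1(u_0)=\int_0^1\Delta\,Q',\qquad\E_1(v)-\E_1(u_*)=\int_0^1\Delta\,w .
\]
The function $u_*$ is odd and has a unimodal law. So \eqref{osc} holds for it, and so does \eqref{layer}, which requires no concavity when $p=1$. The oscillation of a function is at most the larger of its positive and negative variations. Hence $V(x)-2u_*(x)\ge e^{-\varepsilon}\xi$ as soon as $F(-x)<\tau/8$. By \eqref{layer} and \eqref{xi},
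\[
\int_0^1\Delta\,w\ge e^{-\varepsilon}\xi\,J(\tau/8)\ge c\,\tau^{1+\gamma-\beta}.
\]

It remains to bound the negative part $\Delta^-$. We always have $\Delta^-\le J$. By the choice of $\tau$, the function $u$ is monotone on the central interval $\{\tau<F<1-\tau\}$. If $\bar t>2\tau$, the set $\{u<Q(t)\}$ and its complement divide this interval into two subintervals, each of measure at least $\bar t-2\tau$. Their common endpoint contributes at least $J(\bar t-\tau)$ to the perimeter, so $\Delta^-(t)\le C\tau\bar t^{\,\gamma-1}$. Since $\gamma<\beta<\gamma+1$,
\[
\int_0^1\Delta^-w\le C\int_0^{2\tau}t^{\gamma-\beta}dt+C\tau\int_{2\tau}^\infty t^{\gamma-1-\beta}dt\le C\tau^{1+\gamma-\beta}.
\]
As $u$ is optimal, we conclude that
\[
0\ge\int_0^1\Delta\,Q'\ge e^{-\varepsilon}\int_0^1\Delta\,w-(e^\varepsilon-e^{-\varepsilon})\int_0^1\Delta^-w\ge(c-C\varepsilon)\,\tau^{1+\gamma-\beta}.
\]
This is impossible for small $\varepsilon$. Hence $u$ has no turning point, and it is monotone.
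\end{proof}

\end{document}
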